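# String-Matroids Are Polymatroids with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chong, Pezeshki, and Moran introduced *string-matroids* as constraints under which a greedy string of actions is nearly optimal. This paper asks which multisets of actions such a constraint allows to be scheduled. We show that the convex hull of the feasible action counts is always a polymatroid, and that one inequality relative to this polymatroid characterizes string-matroids. Lattice points of the polymatroid can nevertheless be missing, and we determine exactly which ones can be. With $n$ actions, none is missing once the polymatroid is shrunk by the factor $2/(n+1)$, and this factor is best possible for every $n$. We give three applications to objectives that ignore the order of actions. With polynomially many queries: 1) the best ratio for fair scheduling is of order $1/n$; 2) no ratio above $(1+e^{-2})/2\approx0.568$ is achievable for monotone submodular set functions, so the $(1-e^{-1})$ guarantee for matroids does not extend; and 3) the best ratio for a longest common string of $\ell$ string-matroids is exactly $1/\ell$.

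## I. Introduction

### A. Background

Let $\mathbb A$ be a set of $n$ actions, and let $\mathbb A^*$ be the set of finite strings over $\mathbb A$. Many sequential decision problems have the form

$$
\text{maximize } f(M)\qquad\text{subject to } M\in I, \tag{1}
$$

where $I\subset\mathbb A^*$ is the set of feasible strings. Zhang *et al.* [1] transferred the matroid axioms to strings and called the resulting constraints string-matroids. They proved that, under such a constraint, the greedy strategy achieves a $1/(1+\sigma)$-approximation for a string submodular objective with total backward curvature $\sigma\le1$.

That theorem says little about what a string-matroid looks like. We ask: *given how many times each action is to be used, when can the actions be arranged into a feasible string?* The standard extension of matroids to multisets is the integral polymatroid, so one might expect the feasible counts to be the lattice points of a polymatroid.

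A small example shows otherwise. Suppose that three sensors share three time slots. No sensor may work in all three slots, and at most two sensors can be calibrated. The feasible strings are those of length at most two, together with those of length three that use exactly two sensors. They form a string-matroid. Every permutation of the counts $(2,1,0)$ can be scheduled, but the average $(1,1,1)$ cannot. We call such a point a *hole*. Our aim is to determine where holes can occur, how deep they can be, and what they cost in optimization.

### B. Related Work

For a monotone submodular set function on a matroid, the greedy algorithm achieves a $1/2$-approximation [2]. The continuous greedy algorithm achieves $1-e^{-1}$ [3], and polynomially many queries cannot do better [4]. Edmonds [5] introduced polymatroids and proved the intersection theorem for them and for matroids. Exchange axioms for their lattice points are given in [6]. The greedy algorithm maximizes nondecreasing separable concave functions over these points exactly [7].

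Greedy bounds for strings of bounded length appear in [8], [9], and [1] extends them to string-matroids. Later work, surveyed in [10], concentrates on the objective and on computable bounds. Van Over *et al.* [11] use the name string matroid for a larger class, closed only under prefixes. We keep the original definition of [1]; our hardness results apply to both classes. We know of no earlier description of the action counts of a string-matroid.

The closest combinatorial notions are Björner's exchange languages [12], which allow repeated letters but require only closure under prefixes, and polymatroid greedoids [13], [14]. In the latter, letters do not repeat, and the polymatroid prescribes the ranks of prefixes rather than bounding letter counts.

Our lower bounds use the classical method of hiding a solution from an oracle [4], [15]. One construction builds on parking functions [16], and the objective in Appendix B is a variant of the hard instance of [4].

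### C. Relevance to Control

A common approach to scheduling first selects duty cycles from a convex region and then realizes them by time sharing, relying on a long horizon to absorb rounding errors. Under a string-matroid constraint, the convex region is a polymatroid, but time sharing can fail at arbitrarily long horizons. Theorem 4 gives the exact factor by which the duty cycles must be reduced for this approach always to succeed.

### D. Contributions

In Section III, we attach a polymatroid to every string-matroid. We prove a *blocking inequality*, which limits the actions that a feasible string can rule out, and we show that it characterizes string-matroids.

In Section IV, we characterize the counts that are schedulable in every string-matroid with a given polymatroid. For such counts, a single ordering works in all of these string-matroids. From this we derive the sharp factor $2/(n+1)$.

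In Section V, we prove the three approximability results. Their objectives depend only on the counts, so the difficulty is caused by the constraint.

## II. String-Matroids, Polymatroids, and Strategies

### A. String-Matroids

We write $\oplus$ for concatenation and $|M|$ for length. A nonempty set $J\subset\mathbb A^*$ is *hereditary* if it contains every subsequence, contiguous or not, of each of its strings. A finite hereditary set $I$ is a *string-matroid* if it has the *augmentation* property: for $M,N\in I$ with $|M|<|N|$, some action $a$ occurring in $N$ satisfies $M\oplus(a)\in I$.

For hereditary $J$ and $M\in J$, the set of actions *blocked* by $M$ is

$$
B_J(M)=\{a\in\mathbb A: M\oplus(a)\notin J\}.
$$

By heredity, a blocked action stays blocked when $M$ is extended within $J$. We write $B(M)$ for $B_I(M)$.

The *rank* $r(X)$ of $X\subset\mathbb A$ is the largest length of a string in $I$ that uses only actions of $X$. The horizon is $K=r(\mathbb A)$.

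The *count vector* $u^M$ records how often each action occurs in $M$. A vector is *schedulable* if it equals $u^M$ for some $M\in I$. We write $u(X)=\sum_{a\in X}u_a$ and $\bar X=\mathbb A\setminus X$. The unit vectors are $e_a$, and $\mathbf 1$ is the all-ones vector.

### B. Polymatroids

A *polymatroid rank function* is a nondecreasing submodular function $r:2^{\mathbb A}\to\mathbb Z_+$ with $r(\emptyset)=0$. For any set function $r$, let

$$
r(X\mid Y)=r(X\cup Y)-r(Y),
$$

$$
P(r)=\{u\ge0: u(X)\le r(X)\ \ \forall X\subset\mathbb A\},\qquad I_r=\{M: u^M\in P(r)\}.
$$

We use the following theorem of Edmonds [5]. If $r$ is a polymatroid rank function, every vertex of $P(r)$ is obtained by choosing distinct actions $a_1,\dots,a_j$, assigning $r(a_i\mid\{a_1,\dots,a_{i-1}\})$ to $a_i$, and assigning zero to the other actions.

### C. Strategies

A strategy may query the feasibility and the value of any string, and must return a feasible string. It may be randomized. It achieves a $\rho$-approximation if, on every instance, its expected value is at least $\rho$ times the optimal value $\mathrm{OPT}$.

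All our lower bounds use the following standard argument.

**Lemma 1.** *Consider a random instance that always has $\mathrm{OPT}\ge V>0$, and a fixed reference rule for answering queries. Suppose that, on each fixed string, the instance disagrees with the reference with probability at most $\theta$. Suppose also that every string feasible for the reference has reference value at most $\beta V$, where $\beta\geq 0$. Then a strategy making at most $Q$ queries achieves at best a $(\beta+(Q+1)\theta)$-approximation.*

*Proof:* Fix the random bits of the strategy, and treat its output as one more query. The reference answers determine a list of at most $Q+1$ strings that does not depend on the instance. With probability at least $1-(Q+1)\theta$, the instance agrees with the reference on the whole list. The strategy then follows this list and obtains at most $\beta V$. Otherwise it obtains at most $\mathrm{OPT}$. ∎

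## III. Polymatroid Structure

We first identify the convex hull of the schedulable vectors.

**Theorem 1.** *Let $I$ be a string-matroid with rank function $r$. Then:*

*(i) every $M\in I$ satisfies the blocking inequality*

$$
r(B(M)\mid Y)\le u^M(\bar Y)\qquad\forall Y\subset\mathbb A; \tag{2}
$$

*(ii) $r$ is a polymatroid rank function;*

*(iii) the convex hull of the schedulable vectors is $P(r)$.*

*Proof:* Let $M\in I$. Deleting the actions outside $X$ shows that $u^M(X)\le r(X)$, so $I\subset I_r$. By augmentation, no feasible string over $B(M)$ is longer than $M$. Hence

$$
r(B(M))\le|M|. \tag{3}
$$

In particular, a feasible string over $X$ that blocks all of $X$ has length exactly $r(X)$.

(i) Append actions of $Y$ to $M$ until all of $Y$ is blocked, and call the result $N$. Then $B(N)\supset B(M)\cup Y$. By (3),

$$
r(B(M)\cup Y)\le|N|=u^N(Y)+u^M(\bar Y)\le r(Y)+u^M(\bar Y).
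$$

(ii) Only submodularity needs proof. Starting from the empty string, append actions of $X\cap Y$ until all are blocked, and then do the same with $X$. The resulting string $M$ blocks $X$ and has $u^M(\bar Y)=r(X)-r(X\cap Y)$. Therefore, (2) gives

$$
r(X\cup Y)-r(Y)\le r(X)-r(X\cap Y).
$$

(iii) Given distinct $a_1,\dots,a_j$, repeat $a_1$ until it is blocked, then $a_2$, and so on. After the $i$th run, the length is $r(\{a_1,\dots,a_i\})$. Thus every vertex of $P(r)$ is schedulable. ∎

The blocking inequality is also sufficient. We state the converse in a form convenient for constructions.

**Theorem 2.** *Let $r$ be a polymatroid rank function, and let $J$ be hereditary. Suppose that*

$$
r(B_J(M)\mid Y)\le u^M(\bar Y)\qquad\forall M\in J\cap I_r,\ \forall Y\subset\mathbb A. \tag{4}
$$

*Then $I=J\cap I_r$ is a string-matroid with rank function $r$. Every string-matroid arises in this way.*

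*Proof:* The set $I$ is finite and hereditary. Fix $M\in I$, and call $X$ *tight* if $u^M(X)=r(X)$. By submodularity, the union $T$ of all tight sets is tight. Because $r$ is integer valued, $u^M+e_a\notin P(r)$ implies $a\in T$. Hence $B(M)\subset T\cup B_J(M)$, and (4) gives

$$
r(B(M))\le r(T)+u^M(\bar T)=|M|.
$$

A string $N\in I$ that uses only actions of $B(M)$ therefore has $|N|\le|M|$. This proves augmentation.

A longest string of $I$ over $X$ blocks all of $X$, so its length is at least $r(X)$ by the last display. Its length is at most $r(X)$ because it lies in $I_r$. Thus the rank function is $r$. The final assertion follows from Theorem 1 with $J=I$. ∎

Taking $J=\mathbb A^*$ shows that $I_r$ is the largest string-matroid with rank function $r$. The greedy bound of [1] continues to hold against this larger set. Recall that $f$ is *string submodular* if its gains $f(M\oplus(a))-f(M)$ are nonnegative and do not increase when $M$ is extended. We normalize $f$ to vanish on the empty string. A greedy string $G_K$ is built by repeatedly appending a feasible action of largest gain; its prefixes are $G_0,G_1,\dots$.

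**Corollary 1.** *Suppose that $f$ is string submodular and that, for some $\sigma\in[0,1]$, we have $f((a)\oplus M)-f(M)\ge(1-\sigma)f((a))$ for all $a$ and $M$. Then a greedy string of $I$ satisfies $f(G_K)\ge f(O)/(1+\sigma)$ for every $O\in I_r$, even if $O\notin I$.*

*Proof:* We follow [1, Theorems 3 and 4]. By (3), at most $i-1$ entries of $O$ lie in $B(G_{i-1})$. Working downward from $i=|O|$, we can therefore label the entries $o_i$ so that $o_i\notin B(G_{i-1})$. Diminishing returns and the greedy choice give

$$
f(G_K\oplus O)-f(G_K)\le\sum_i\big(f(G_{i-1}\oplus(o_i))-f(G_{i-1})\big)\le f(G_K).
$$

The singleton values of the entries of $G_K$ sum to at least $f(G_K)$. Prepending these entries one at a time thus gives $f(G_K\oplus O)\ge f(O)+(1-\sigma)f(G_K)$. The two inequalities imply the claim. ∎

## IV. Holes

A *hole* is a lattice point of $P(r)$ that is not schedulable. To describe the possible holes, call a nonzero $w\in\mathbb Z_+^{\mathbb A}$ *removable* if

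$$
w(\bar Y)>r(a\mid Y)\qquad\text{whenever } w_a>0 \text{ and } a\notin Y. \tag{5}
$$

**Theorem 3.** *Let $r$ be a polymatroid rank function, and let $u\in\mathbb Z_+^{\mathbb A}$. The following are equivalent:*

*(i) $u$ is schedulable in every string-matroid with rank function $r$;*

*(ii) no vector $w\le u$ is removable;*

*(iii) some string with count vector $u$ belongs to every string-matroid with rank function $r$.*

*Proof:* Clearly (iii) implies (i).

To show that (i) implies (ii), suppose that $w\le u$ is removable. The set $J=\{M:u^M\not\ge w\}$ is hereditary. If $M\in J$ blocks $a$, then $u^M\ge w-e_a$, and $a$ is the only coordinate in which $u^M$ is below $w$. Hence $w_a>0$ and $B_J(M)=\{a\}$. If $a\notin Y$, then (5) gives

$$
u^M(\bar Y)\ge w(\bar Y)-1\ge r(a\mid Y).
$$

If $a\in Y$, then $r(a\mid Y)=0$. By Theorem 2, $J\cap I_r$ is a string-matroid with rank function $r$, and $u$ is not schedulable in it.

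We prove that (ii) implies (iii) by induction on $u(\mathbb A)$. The case $u=0$ is trivial. Otherwise, since $u$ is not removable, there are $a$ and $Y$ such that

$$
u_a>0,\qquad a\notin Y,\qquad u(\bar Y)\le r(a\mid Y). \tag{6}
$$

Let $M$ be the string that the induction hypothesis provides for $u-e_a$. Then $u^M(\bar Y)<r(a\mid Y)$. By (2), $M$ does not block $a$ in any string-matroid with rank function $r$. Thus $M\oplus(a)$ is the required string. ∎

We can now determine how deep a hole can be.

**Theorem 4.** *(i) In a string-matroid on $n$ actions, every lattice point of $\frac{2}{n+1}P(r)$ is schedulable. A corresponding string can be found in time polynomial in $n$ and $K$.*

*(ii) For every $n$ and every $\lambda>\frac2{n+1}$, there is a string-matroid on $n$ actions in which some lattice point of $\lambda P(r)$ is not schedulable.*

*Proof:* (i) Let $u\ne0$ be such a lattice point. Order its support $S=\{a_1,\dots,a_s\}$ so that $u_{a_1}\ge\dots\ge u_{a_s}$, and let $Y_j=\{a_1,\dots,a_{j-1}\}$. We claim that some pair $(a_j,Y_j)$ satisfies (6). Otherwise,

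$$
r(S)=\sum_{j=1}^s r(a_j\mid Y_j)<\sum_{j=1}^s u(\bar Y_j)=\sum_{j=1}^s j\,u_{a_j}\le\frac{s+1}{2}\,u(S),
$$

where the last step is Chebyshev's sum inequality. This contradicts $\frac{n+1}2u\in P(r)$.

Place this $a_j$ last, and repeat with $u-e_{a_j}$, which satisfies the same hypothesis. The resulting string is feasible by the argument following (6). Each rank can be computed with at most $K+n$ queries, by appending actions until all are blocked. The procedure needs $O(nK)$ ranks.

(ii) For a positive integer $t$, let

$$
r(X)=t\sum_{i=0}^{|X|-1}(n-i),\qquad w=(t+1)\mathbf 1.
$$

This $r$ is a nondecreasing concave function of $|X|$, so it is a polymatroid rank function. For $a\notin Y$, we have $r(a\mid Y)=t|\bar Y|<w(\bar Y)$. Thus $w$ is removable, and by Theorem 3 it is not schedulable in some string-matroid with rank function $r$.

On the other hand, $r(X)\ge t|X|(n+1)/2$ for every $X$. Hence $w\in\lambda P(r)$ whenever $\lambda\ge\frac{2}{n+1}\cdot\frac{t+1}{t}$, which holds for all large $t$. ∎

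Holes also arise in an algebraic analog of linear matroids, where they can fill almost all of the top face of $P(r)$.

**Proposition 1.** *Let $\mathbb F$ be a field of characteristic $p>0$, let $q=p^k$, and assign to each action a linear form in $x_1,\dots,x_d$. The strings whose product of forms is nonzero in $\mathbb F[x_1,\dots,x_d]/(x_1^q,\dots,x_d^q)$ form a string-matroid.*

*Proof:* Finiteness and heredity are clear. Suppose that $M$ and $N$ are feasible and that $M$ blocks every action of $N$. Taking $q$th powers is additive, so the ideal is unchanged by invertible linear substitutions. We may therefore assume that the forms occurring in $N$ have the same span as $x_1,\dots,x_s$. Then $|N|\le s(q-1)$.

The product for $M$ is nonzero and is annihilated by $x_1,\dots,x_s$. Each of its monomials is therefore divisible by $(x_1\cdots x_s)^{q-1}$. Hence $|M|\ge s(q-1)\ge|N|$. ∎

For example, take the forms $x,y,x+y$ with $q=2^k$. Then $K=2(q-1)$, and $P(r)$ has $q(q+1)/2$ lattice points $(i,j,l)$ with $i+j+l=K$. Such a point is schedulable exactly when $\binom{l}{q-1-i}$ is odd. Only $3^k$ of them are schedulable, and they form the Sierpiński triangle. Self-similarity of this kind is familiar from the work of Han and Monsky on Hilbert–Kunz functions [17].

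## V. Applications

The first two applications use the same polymatroid. Regard the $n\ge2$ actions as the vertices of a complete graph, and fix a positive even integer $t$. Let

$$
r(X)=t\cdot\#\{\text{edges with an endpoint in }X\},\qquad b=t(n-1)/2. \tag{7}
$$

Then $K=nb$ and $b\mathbf 1\in P(r)$. Moreover,

$$
r(C\mid Y)=t\cdot\#\{\text{edges inside }\bar Y\text{ with an endpoint in }C\}. \tag{8}
$$

Throughout, $\pi=(\pi_1,\dots,\pi_n)$ is a uniformly random ordering of the actions.

### A. Fair Scheduling

Suppose that the least-used action should be used as often as possible, so that $f(M)=\min_a u^M_a$. On $I_r$, this problem is solved exactly by cycling through the actions. On a general string-matroid, the loss in Theorem 4 is unavoidable up to a constant factor, even when a perfectly fair string of length $K$ exists.

**Theorem 5.** *(i) A deterministic polynomial-time strategy finds $M\in I$ with $f(M)\ge\lfloor 2\,\mathrm{OPT}/(n+1)\rfloor$.*

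*(ii) Let $1\le k\le n$. On string-matroids with rank function (7) and $\mathrm{OPT}=b$, a strategy making at most $Q$ queries has approximation ratio at most*

$$
\frac{2k}{n-1}+(Q+1)\frac{(n-k)!}{n!}.
$$

*Proof:* (i) Run the procedure of Theorem 4 on $m\mathbf 1$ for $m=0,\dots,K$, abandoning a run if no pair $(a_j,Y_j)$ satisfies (6). Every completed run gives a feasible string; return the best. Since $\mathrm{OPT}\cdot\mathbf 1\in P(r)$, the run with $m=\lfloor2\,\mathrm{OPT}/(n+1)\rfloor$ is completed.

(ii) Let $c(M)=\min\{n,\lfloor f(M)/t\rfloor\}$. Call a string *$c$-ordered* if it consists of possibly empty runs of $\pi_1,\dots,\pi_c$, in this order, followed by a string containing none of these actions. This property passes to subsequences and to smaller $c$. Therefore

$$
J=\{M: c(M)<k\ \text{ or }\ M\text{ is }c(M)\text{-ordered}\}
$$

is hereditary.

We verify (4). Let $M\in J$, $c=c(M)$, and $C=B_J(M)$. We may assume that $z=|\bar Y|\ge1$. An action outside $\{\pi_1,\dots,\pi_c\}$ can be blocked only if appending it raises $c(M)$. At most one action does so. If there is one, its count is $(c+1)t-1$ and every other count is at least $(c+1)t$. Hence one of the following holds:

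- $|C|\le c$ and $u^M(\bar Y)\ge ctz$;
- $|C|\le c+1$ and $u^M(\bar Y)\ge(c+1)tz-1$.

In both cases, (8) gives $r(C\mid Y)\le t|C|(z-1)\le u^M(\bar Y)$. By Theorem 2, $J\cap I_r$ is a string-matroid. It contains the string that lists $b$ copies of each action in the order $\pi$, so $\mathrm{OPT}=b$.

Let the reference accept the strings of $I_r$ with $c(M)<k$. Their values are below $kt=2kb/(n-1)$. Any other string is feasible only if its first $k$ distinct actions are $\pi_1,\dots,\pi_k$, in that order. This has probability $(n-k)!/n!$, and Lemma 1 completes the proof. ∎

For example, if $Q\le n^d$ for a fixed integer $d$, then $k=d+2$ bounds the ratio by $(2d+4+o(1))/n$.

### B. Maximizing Order-Independent Submodular Functions

On $I_r$, the greedy strategy is optimal for nondecreasing separable concave functions of the counts [7]. Also, the sets of actions occurring in strings of $I_r$ form a matroid [5], so monotone submodular set functions admit a $(1-e^{-1})$-approximation [3]. We show that neither guarantee extends to string-matroids.

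We need a constraint under which it is hard to find even a roughly balanced string. Say that $Z\subset\mathbb A$ *exempts* a vector $u$ if

$$
\#\{a\notin Z: u_a>tj\}\le n-j\qquad\text{for } j=1,\dots,n. \tag{9}
$$

For $Z=\emptyset$, this is the parking condition: the $j$th smallest count is at most $tj$. Say that $Z$ is *sorted* in $M$ if the entries of $M$ belonging to $Z$ appear in nondecreasing order with respect to $\pi$.

**Proposition 2.** *Fix $k\ge1$. Let $J_\pi$ consist of the strings $M$ for which $u^M$ is exempted by some set $Z$ that has fewer than $k$ elements or is sorted in $M$. With $r$ as in (7), $J_\pi\cap I_r$ is a string-matroid.*

See Appendix A for the proof.

**Theorem 6.** *Fix $\varepsilon>0$. On string-matroids with horizon $K$ and $O(K)$ actions, each of the following requires $2^{\Omega(\sqrt K)}$ queries for infinitely many $K$:*

*(i) a $(3/4+\varepsilon)$-approximation for $f(M)=\sum_a\min\{u_a^M,b\}$, with $b$ given;*

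*(ii) a $\big((1+e^{-2})/2+\varepsilon\big)$-approximation when $f(M)$ is a monotone submodular function of the set of actions occurring in $M$.*

*Proof:* Fix a small $\delta\in(0,1/2)$ and let $n$ be large. Apply Proposition 2 with $t=2$ and $k=\lceil\delta n\rceil$, so that $b=n-1$ and $K=n(n-1)$. Taking $Z=\mathbb A$ shows that the string listing $b$ copies of each action in the order $\pi$ is feasible.

Let the reference accept the strings of $I_r$ whose count vectors are exempted by a set with fewer than $k$ elements. These strings are feasible for every $\pi$. If any other string is feasible, it has a sorted exempting set. Actions absent from the string can be dropped from this set, and at least $k$ actions remain. Thus some $k$ actions make their first appearances in the order $\pi$. For a fixed string, this has probability at most

$$
\binom nk\frac1{k!}\le\left(\frac{e^2n}{k^2}\right)^k=2^{-\Omega(n)}. \tag{10}
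$$

Next, let $u_{(1)}\le\dots\le u_{(n)}$ be the counts of a string accepted by the reference. Then

$$
u_{(i)}\le2(i+k). \tag{11}
$$

For $i+k\le n$, this follows from (9) with $j=i+k$. For larger $i$, it follows from $u_a\le r(\{a\})=2(n-1)$.

(i) Here $\mathrm{OPT}=nb$. By (11), a string accepted by the reference has

$$
\frac{f(M)}{nb}\le\frac1n\sum_{i=1}^n\min\left\{\frac{2(i+k)}{n-1},1\right\}\le\int_0^1\min\{2x,1\}\,dx+2\delta+o(1).
$$

The integral is $3/4$. For sufficiently small $\delta$, the result follows from (10) and Lemma 1.

(ii) We replace each action by a class of copies and hide a good subset in every class. The details are in Appendix B. ∎

By Corollary 1, the greedy strategy achieves $1/2$ for both problems. We do not claim that the constants in Theorem 6 are optimal.

### C. Satisfying Several Constraints

A largest common independent set of two matroids can be found in polynomial time [5]. For string-matroids, no efficient strategy improves on the guarantee obtained by appending actions arbitrarily.

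**Theorem 7.** *Fix $\ell\ge2$, and consider maximizing $|M|$ over $I_1\cap\dots\cap I_\ell$, where each $I_i$ is a string-matroid with its own feasibility oracle.*

*(i) Every common string that cannot be extended is a $1/\ell$-approximation.*

*(ii) For every fixed $\varepsilon>0$, a $(1/\ell+\varepsilon)$-approximation requires $2^{\Omega(K)}$ queries, even with only $6\ell^2$ actions.*

*Proof:* (i) If $M$ cannot be extended, the sets $B_{I_i}(M)$ cover $\mathbb A$. By (3), any common string has at most $|M|$ entries in each of them.

(ii) Divide the actions into $\ell$ groups of size $6\ell$, and let $K=\ell L$. Let $H$ consist of $\ell$ blocks of length $L$, with the entries of block $i$ drawn independently and uniformly from group $i$. Put $M\in I_i$ if:

- $|M|\le K$;
- $M$ has at most $L$ entries from group $i$; and
- every prefix of $M$ that ends in group $i$ has length at most $L$ or is a subsequence of $H$.

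These conditions are hereditary. To check augmentation, let $M,N\in I_i$ with $|M|<|N|$. If $|M|<L$, any action can be appended to $M$. Otherwise $|N|>L$, so $N$ contains an action outside group $i$, and that action can be appended. Thus each $I_i$ is a string-matroid. Each contains $H$, so $\mathrm{OPT}=K$.

For the reference, omit the alternative "or is a subsequence of $H$." Every common string then has length at most $L$. A fixed string is answered differently only if its first $L+1$ entries form a subsequence of $H$. This has probability at most

$$
\binom{\ell L}{L+1}(6\ell)^{-(L+1)}\le(e/6)^{L+1}\le2^{-L}.
$$

Apply Lemma 1 with $\beta=1/\ell$. ∎

## VI. Conclusion

Every string-matroid is obtained from a polymatroid by blocking actions within the limit set by (2). The resulting holes are described by (5). They can come arbitrarily close, in relative terms, to $\frac2{n+1}P(r)$, but never enter it. The same freedom to block actions makes fair scheduling, submodular set maximization, and intersection harder than their matroid counterparts. The best ratio for monotone submodular set functions on string-matroids remains open between $1/2$ and $(1+e^{-2})/2$.

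## Appendix A: Proof of Proposition 2

A set $Z$ that witnesses $M\in J_\pi$ also works for every subsequence of $M$, so $J_\pi$ is hereditary. It remains to verify (4).

Fix $M\in J_\pi$, and write $u=u^M$ and $C=B_{J_\pi}(M)$. Choose a witness $Z$ that is minimal under inclusion. Call $j$ a *critical level* if (9) holds with equality at $j$. We assign a height $v_a$ to each action.

- Let $a\in Z$. The set $Z\setminus\{a\}$ is still small or sorted, so by minimality it does not exempt $u$. Hence $u_a>tj$ for some critical level $j$. Set $v_a=j$.
- Let $a\notin Z$. Set $v_a=u_a/t$. The set $Z$ is still small or sorted in $M\oplus(a)$. If $a\in C$, then $Z$ does not exempt $u+e_a$, so $u_a=tj$ for some critical level $j$.

Thus $tv_a\le u_a$ for every action, and the height of every action in $C$ is a critical level. Moreover, if $j$ is critical, then $n-j$ actions outside $Z$ have height above $j$. Hence at most $j$ actions have height at most $j$.

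Direct every edge that has an endpoint in $C$ toward its higher endpoint, breaking ties arbitrarily. Suppose that an edge is directed from $y$ to $a$. One of $v_y\le v_a$ is a critical level, so there is a largest critical level $j\le v_a$. If $a\in C$, then $v_y\le v_a=j$. If $a\notin C$, then $v_y$ is critical, and again $v_y\le j$. Therefore at most $j\le u_a/t$ edges are directed toward $a$.

Counting the edges in (8) by their heads gives $r(C\mid Y)\le u(\bar Y)$. Theorem 2 now applies. ∎

## Appendix B: Proof of Theorem 6(ii)

Keep $\delta$, $k$, and $b$ as in the proof of Theorem 6. Replace each action $a$ by a class $A_a$ of

$$
m=\left\lceil 2eb\ln(1/\delta)/\delta\right\rceil
$$

copies. Declare a string feasible if its string of classes lies in $J_\pi\cap I_r$. Heredity and augmentation are inherited, and there are $nm=O(K)$ actions. Lift the reference feasibility rule in the same way.

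Choose a uniformly random subset $O_a\subset A_a$ of size $b$ in each class. Let $d=b-k$ and $q=1-1/d$. For $S\subset A_a$, define

$$
s=\max\{|S\cap O_a|-k,\,0\},\qquad R_a(S)=(1-s/d)\,q^{|S|-s}.
$$

Adding a new element outside $O_a$ lowers $R_a$ by $R_a(S)/d$. Adding a new element of $O_a$ lowers it by $q^{|S|-s}/d$. Both amounts are nonnegative. Both are nonincreasing in $S$, because $s$ and $|S|-s$ are nondecreasing. Hence $1-R_a$ is monotone submodular and vanishes at $\emptyset$. The same holds for its truncation

$$
g_a(S)=\min\{1-\delta,\ 1-R_a(S)\}.
$$

Let $f(M)=\frac1n\sum_a g_a(S_a)$, where $S_a$ is the set of elements of $A_a$ occurring in $M$. Listing the sets $O_a$ in the order $\pi$ gives a feasible string of value $1-\delta$.

For the reference objective, replace each $g_a(S)$ by

$$
g_0(S)=\min\{1-\delta,\ 1-q^{|S|}\}.
$$

Bernoulli's inequality gives $R_a(S)\le q^{|S|}\le e^{-|S|/b}$. If $|S|\ge b\ln(1/\delta)$, then $g_a(S)$ and $g_0(S)$ both equal $1-\delta$. For smaller $S$, they can differ only if $|S\cap O_a|\ge k$. Since $b/k\le1/\delta$, this has probability at most

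$$
\binom{|S|}{k}\left(\frac bm\right)^k\le\left(\frac{e|S|b}{km}\right)^k\le2^{-k}.
$$

Together with (10) and a union bound over the classes, this shows that the instance disagrees with the reference on a fixed string with probability $2^{-\Omega(n)}$.

By (11), every string accepted by the reference has reference value at most

$$
\frac1n\sum_{i=1}^n\left(1-q^{2(i+k)}\right)=\int_0^1\left(1-e^{-2(x+\delta)/(1-\delta)}\right)dx+o(1).
$$

As $\delta\to0$, this integral divided by $1-\delta$ tends to

$$
\int_0^1(1-e^{-2x})\,dx=\frac{1+e^{-2}}2.
$$

Choose $\delta$ sufficiently small in terms of $\varepsilon$, and apply Lemma 1 with $V=1-\delta$. Since $K=n(n-1)$, the result follows. ∎
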